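# Ranking a few specialists among many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction with $N$ specialists when a good predictor is obtained by ranking $k$ of them and following the first one that is awake. Learning a decision list of length $k$ is a special case. Blum asked in 1990 whether this can be done in polynomial time with $\mathrm{poly}(k,\log N)$ mistakes. To our knowledge, every algorithm with such a mistake bound has needed time $N^{k}$, up to logarithmic factors in the exponent. For every fixed $\delta>0$, we give a deterministic algorithm that makes $\mathrm{poly}(k,\log N)$ mistakes and uses time $N^{O(k^{\delta}\log N)}$. Another setting of its parameters makes the exponents of both resources subpolynomial in $k$, apart from a factor $\log N$ in the exponent of the time. Polynomial threshold methods cannot get below $k^{1/3}$. As an application, polynomial-size decision trees on $n$ variables can be learned with polynomially many mistakes in time $2^{O(n^{\epsilon})}$, for every $\epsilon>0$. Blum's question about polynomial time remains open.

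## 1 Introduction

A specialist is an expert that may abstain. Specialists were introduced by Blum [5], and Freund, Schapire, Singer and Warmuth [9] showed how to combine $N$ of them at a cost in loss that is logarithmic in $N$. Their goal was to do well whenever some fixed mixture of the specialists, renormalized over those that are awake, does well.

Their bounds meet this goal when the relevant specialists take turns. In general, however, each trial is counted in proportion to the mass that the mixture puts on the awake specialists. This matters when the relevant specialists *override* one another, as a rule is overridden by its exceptions. To express a priority order on $k$ specialists, a mixture needs geometrically decreasing weights. The loss bound then contains a factor exponential in $k$.

This difficulty is the problem of learning decision lists [16] attribute-efficiently. It was raised by Blum [3], and again by Blum, Hellerstein and Littlestone [6] and by Valiant [18]. Three classical algorithms apply to it:

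- Elimination [10] runs in polynomial time and makes $O(kN)$ mistakes.
- Winnow [14] runs in polynomial time and makes $2^{O(k)}\log N$ mistakes.
- The halving algorithm [14] makes $O(k\log N)$ mistakes, but enumerates about $N^k$ lists.

Klivans and Servedio [13] obtained $2^{\tilde O(k^{1/3})}\log N$ mistakes in time $N^{\tilde O(k^{1/3})}$ by writing a list as a polynomial threshold function. Beigel's lower bound [1] shows that the exponent $1/3$ is optimal for that approach. Servedio, Tan and Thaler [17] extended the trade-off to higher degrees. It gives a polynomial mistake bound only when the exponent of the running time is nearly $k$.

In the first part of this paper, we show that a much smaller exponent suffices. For each integer $d\ge1$, we give an algorithm with

$$
(k\log N)^{O(2^d)}\ \text{ mistakes}
\qquad\text{and}\qquad
N^{O(d\,k^{1/d}\log N)}\ \text{ time per trial.}
$$

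For constant $d$ the mistake bound is polynomial in $k$ and $\log N$. The saving in time over enumeration begins when $k$ is larger than about $\log N$. For example, lists of length $(\log N)^c$ are learned with polylogarithmically many mistakes in time $N^{O(\log^{1+\epsilon}N)}$, for all fixed $c$ and $\epsilon>0$.

The method is to build new specialists that have memory. We show that every sufficiently long sequence explained by a list contains a subsequence explained by a much shorter list. Moreover, that subsequence can be selected online by a procedure that is told the names of only a few specialists. Repeating this step leaves a subsequence on which a single specialist is always right. We treat every possible selection procedure as a specialist and combine them by multiplicative weights.

In the second part, we apply the result to decision lists, to decision trees, and to stopping rules on decision graphs.

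## 2 Lists of specialists

There are $N\ge2$ specialists. On trial $t$, an adversary chooses a set $E_t\subseteq\{1,\dots,N\}$ of awake specialists and a prediction $x_{t,i}$ for each $i\in E_t$. The algorithm sees these and predicts $\hat y_t$. The adversary then reveals the outcome $y_t$. Predictions and outcomes are bits, except in Section 3.4. A *mistake* is a trial with $\hat y_t\ne y_t$.

A *list* is a sequence $\pi=(i_1,\dots,i_h)$ of distinct specialists, called its *members*. We say that $\pi$ *fits* a trial if some member is awake and the first awake member predicts the outcome correctly. It fits a sequence if it fits every trial in it. The algorithm is given an upper bound $k\le N$ on the length of the list.

A *selector* is a deterministic procedure that reads a sequence of trials and outputs a subsequence. Its decision on a trial depends only on the awake sets of that trial and the earlier ones. In particular, it decides before seeing the outcome. Feeding the output of one selector to another gives a selector.

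## 3 Design and analysis of the algorithm

We first describe one round of selection. We then show that one of a small number of rounds must shorten the list. Finally, we apply this step recursively.

Several ingredients are familiar. Multiplicative promotion, and updating only after mistakes, come from Littlestone [14]. Running one copy of a procedure for each possible string of advice is used, for example, by Ben-David, Pál and Shalev-Shwartz [2]. Passing to the first rule that applies frequently is reminiscent of the rectangle argument of Impagliazzo and Williams [11]. The new step is the length reduction in Lemma 2.

Throughout the section, $b\ge1$ and $Q\ge2$ are integers, and

$$
\ell=\lceil\log_Q(3N)\rceil,\qquad K=b\ell,\qquad \lambda=QK. \tag{1}
$$

One reduction will use at most $K$ rounds and will divide the length of the list by $b$.

### 3.1 A single round

Let $m\ge1$ be the number of trials that we wish to select. Let $w_1,\dots,w_N$ be positive weights with sum $W$. The weights do not change during a round.

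A *filter* is the following selector. Call a specialist *fresh* on a trial if it was awake on fewer than $m$ earlier trials of the filter's input, counting rejected trials as well. The filter rejects a trial with awake set $E$ if

$$
\sum_{i\in E,\ i\text{ fresh}}w_i>\frac{W}{\lambda m}, \tag{2}
$$

and otherwise outputs it.

Each specialist is both awake and fresh on at most $m$ trials. Hence the left side of (2), summed over the whole input, is at most $mW$. It follows that

$$
\text{a filter rejects at most }\lambda m^2\text{ trials.} \tag{3}
$$

A *round* reads a block of

$$
B=k(\lambda m^2+m)
$$

trials. It is specified by a pair $(s,i)\in\{1,\dots,k\}\times\{1,\dots,N\}$, called its *advice*. The block is passed through $s$ filters in series. They use the same weights, but each keeps its own counts. From the output of filter $s$, the round *picks* the first $m$ trials on which $i$ is awake, or all such trials if there are fewer.

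We say that a specialist is *exposed* in the round if, on some picked trial, it is awake and is fresh for filter $s$.

**Lemma 1**

*(a) For any block and any advice, the exposed specialists have total weight at most $W/\lambda$.*

*(b) Suppose that a list $\pi$ of length at most $k$ fits the block. Then there is advice $(s,i)$ for which exactly $m$ trials are picked, and these trials are fitted by a list consisting of some exposed members of $\pi$ followed by $i$.*

**Proof:** Every picked trial passed filter $s$. It therefore exposes specialists of total weight at most $W/(\lambda m)$. At most $m$ trials are picked, which proves (a).

For (b), write $\pi=(i_1,\dots,i_h)$. Imagine passing the block through $k$ filters. Let $\sigma_0$ be the block and let $\sigma_s$ be the output of filter $s$. By (3), for $0\le s\le k$,

$$
|\sigma_s|\ge B-k\lambda m^2=km.
$$

Every trial has an awake member of $\pi$, so some member is awake at least $m$ times in $\sigma_s$. Let $j_s$ be the least position of such a member.

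Since $\sigma_s$ is a subsequence of $\sigma_{s-1}$,

$$
1\le j_0\le j_1\le\dots\le j_k\le k.
$$

There are $k+1$ terms, so $j_{s-1}=j_s$ for some $s\in\{1,\dots,k\}$. Call the common value $j$, and take the advice $(s,i_j)$.

Because $j_s=j$, the specialist $i_j$ is awake at least $m$ times in $\sigma_s$. Thus exactly $m$ trials are picked.

Because $j_{s-1}=j$, each of $i_1,\dots,i_{j-1}$ is awake fewer than $m$ times in the entire input of filter $s$. These specialists are therefore always fresh for that filter. If one of them is awake on a picked trial, it is exposed.

Form a list from the exposed specialists among $i_1,\dots,i_{j-1}$, in their original order, followed by $i_j$. On a picked trial $i_j$ is awake, so the first awake member of $\pi$ has position at most $j$. That member belongs to the new list and is its first awake member. Hence the new list fits the trial. ■

### 3.2 Shortening a list

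Part (a) of Lemma 1 says that the exposed specialists have little weight. This does not yet help, since the whole list may have little weight. We therefore promote the exposed specialists and try again on the next block. The total weight hardly changes, so no specialist can be promoted many times. The resulting selector is shown in Figure 1.

---

**Parameters:** Target length $m$; advice $(s_1,a_1),\dots,(s_r,a_r)$, where $1\le r\le K$.

**Selector Shorten**

Initialize $w_i=1$ for every specialist $i$.

Do for $q=1,\dots,r$:

1. Run a round on the next $B$ trials, with the current weights, new filters and advice $(s_q,a_q)$.
2. If $q=r$, output each trial as it is picked. Otherwise output nothing.
3. At the end of the round, multiply the weight of each exposed specialist by $Q$.

Output no further trials.

---

*Figure 1: The selector that shortens a list.*

We call $a_r$ the *last specialist* of the advice.

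**Lemma 2** *Suppose that a list of length $h\le k$ fits a sequence of at least $KB$ trials. Then there is advice for which* **Shorten** *outputs exactly $m$ trials, and these are fitted by a list of length at most $\lceil h/b\rceil$ that ends with the last specialist of the advice.*

**Proof:** Run $K$ rounds, promoting the exposed specialists after each. In each round, choose the advice supplied by Lemma 1(b) for the current block and the current weights.

By Lemma 1(a), a round multiplies the total weight by at most

$$
1+\frac{Q-1}{\lambda}\le1+\frac1K.
$$

The total weight after all $K$ rounds is therefore less than $3N$. A specialist exposed in $p$ rounds has weight $Q^p$. Since $3N\le Q^\ell$, we get $p<\ell$.

Summing over the members of the list gives fewer than $h\ell$ exposures. There are $K=b\ell$ rounds, so in some round $r$ fewer than $h/b$ members are exposed. By Lemma 1(b), the $m$ trials picked in that round are fitted by a list consisting of some of those members followed by $a_r$. Its length is at most $\lceil h/b\rceil$. Give **Shorten** the advice for the first $r$ rounds. ■

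The good advice depends on the entire sequence, but the selector is online once its advice is fixed. We can therefore try all advice strings in parallel. Their number is

$$
\sum_{r=1}^{K}(kN)^r\le 2(kN)^K\le N^{3K}. \tag{4}
$$

### 3.3 The general case

Fix a depth $d$ and set $b=\lceil k^{1/d}\rceil$ in (1). Define

$$
m_0=3dK\lceil\log_2(3N)\rceil,\qquad
m_j=Kk\left(\lambda m_{j-1}^2+m_{j-1}\right)\quad(1\le j\le d). \tag{5}
$$

A *composite specialist* consists of $d$ copies of **Shorten** in series, each with its own advice. Their target lengths, from input to output, are $m_{d-1},m_{d-2},\dots,m_0$.

The composite is awake exactly on the trials output by its final copy. It then predicts as the last specialist of that copy's advice, which is awake on every such trial. By (4), the number $P$ of composites satisfies

$$
P\le N^{3dK}<2^{m_0}. \tag{6}
$$

**Lemma 3** *Suppose that a list of length at most $k$ fits a sequence of $m_d$ trials. Then some composite specialist, run on this sequence, is awake exactly $m_0$ times and is correct every time.*

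**Proof:** Apply Lemma 2 to each copy in turn. By (5), the copy with target length $m_{j-1}$ needs $m_j$ input trials, which is the number it receives. After $j$ applications, the output is fitted by a list of length at most $\lceil k/b^j\rceil$.

Since $b^d\ge k$, the final output is fitted by a list of length one. Its only member is the last specialist of the final advice. ■

The master algorithm, shown in Figure 2, combines the composites by a weighted vote. As in [9], it leaves the votes of sleeping specialists unchanged. The input sequence of the composites consists only of the trials on which the master makes a mistake.

---

**Parameters:** Length bound $k$; depth $d$; promotion factor $Q$.

**Algorithm SList**

Initialize every composite specialist $c$ and give it the vote $v_c=1$.

Do for $t=1,2,\dots$:

1. For each composite, determine whether it would be awake, and what it would predict, if trial $t$ were its next input.
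2. Predict the bit with the larger total vote among the awake composites. Predict $1$ in case of a tie.
3. Observe $y_t$. If the prediction was correct, change nothing.
4. Otherwise, feed trial $t$ to every composite. Double the vote of each awake composite that was correct. Set to zero the vote of each awake composite that was wrong.

---

*Figure 2: The algorithm for lists of specialists.*

**Theorem 1** *Let $k\le N$, and let $d$ and $Q$ be integers with*

$$
1\le d\le\log_2(2k),\qquad \max\{k,\lceil\log_2(3N)\rceil\}\le Q\le3N.
$$

*On any sequence fitted by a list of length at most $k$,* **SList** *makes fewer than*

$$
m_d\le Q^{12\cdot2^d}
$$

*mistakes. Its running time per trial is*

$$
N^{O\left(d\,k^{1/d}\,\log N/\log Q\right)}.
$$

**Proof:** On a mistake, the wrong awake composites have at least as much vote as the correct ones. The vote removed in step 4 is therefore at least the vote added. Hence the total vote never exceeds $P$.

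Suppose that the algorithm makes $m_d$ mistakes. The list fits these $m_d$ trials, and they are exactly the trials fed to the composites. By Lemma 3, the vote of some composite is doubled $m_0$ times and is never set to zero. It reaches $2^{m_0}$, which exceeds $P$ by (6). This is a contradiction.

We next bound $m_d$. The assumptions give $Q\ge3$ and $b,\ell,d\le Q$. Thus $K\le Q^2$ and $m_0\le3Q^4$. Put $C=2kK^2Q$, so that $C\le2Q^6$. Equation (5) gives $m_j\le Cm_{j-1}^2$, or equivalently $Cm_j\le(Cm_{j-1})^2$. Therefore

$$
m_d\le(Cm_0)^{2^d}\le(6Q^{10})^{2^d}\le Q^{12\cdot2^d}.
$$

Finally, a composite stores $O(dkN)$ counters and weights. These and the filter thresholds have $O(2^d\log N)=O(k\log N)$ bits each. A vote has $O(\log P)$ bits. A trial therefore takes time $P\cdot\mathrm{poly}(N,\log P)=N^{O(dK)}$. Since $b\le2k^{1/d}$ and $\ell\le2\log_Q(3N)$, this is the stated bound. ■

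Taking the smallest allowed $Q$ gives the following.

**Corollary 1** *For every fixed $\delta>0$, lists of at most $k$ specialists can be learned deterministically with $\mathrm{poly}(k,\log N)$ mistakes in time $N^{O(k^\delta\log N)}$ per trial. They can also be learned with*

$$
(k\log N)^{2^{O(\sqrt{\log k})}}\ \text{ mistakes in time }\ N^{2^{O(\sqrt{\log k})}\log N}.
$$

**Proof:** For the first statement, let $d$ be the smaller of $\lceil1/\delta\rceil$ and $\lfloor\log_2(2k)\rfloor$. Then $d$ is bounded by a constant and $k^{1/d}\le\max\{k^\delta,2\}$. For the second, let $d=\max\{1,\lfloor\sqrt{\log_2k}\rfloor\}$. ■

The lower bounds of [1, 17] concern linear combinations of low-degree functions of the current instance. They do not apply to **SList**, because whether a composite is awake depends on earlier instances as well.

### 3.4 Imperfect lists and mixtures

We now drop the assumption that some list fits every trial. Write $M=m_d$, and restart **SList** after every $M$ mistakes.

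We can also compare this algorithm with the mixtures of [9]. For this purpose, allow predictions $x_{t,i}\in[0,1]$, which the algorithm rounds to the nearest bit. For a probability vector $\mathbf u$, let $u(E)=\sum_{i\in E}u_i$ and define

$$
L_{\mathbf u}=\sum_t\left|\frac{\sum_{i\in E_t}u_ix_{t,i}}{u(E_t)}-y_t\right|
=\sum_t\frac{\sum_{i\in E_t}u_i|x_{t,i}-y_t|}{u(E_t)}.
$$

The two expressions agree because $y_t$ is a bit. They are the two comparison losses of [9] for the absolute loss. A trial with $u(E_t)=0$ is charged loss $1$.

**Theorem 2** *On every sequence, the restarted algorithm makes fewer than $M(L+1)$ mistakes if some list of length at most $k$ fits all but $L$ trials. It makes fewer than*

$$
M(2L_{\mathbf u}+1)
$$

*mistakes for every probability vector $\mathbf u$ with at most $k$ nonzero components.*

**Proof:** The proof of Theorem 1 uses only that the list fits the trials on which the algorithm errs. Every completed run of $M$ mistakes therefore contains a trial that the list does not fit. There are at most $L$ completed runs, and the remaining run has fewer than $M$ mistakes. This proves the first statement.

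For the second, draw an independent exponential variable of rate $u_i$ for each $i$ in the support of $\mathbf u$. List these specialists in increasing order of their variables. If $u(E_t)>0$, then $i\in E_t$ is the first awake member with probability $u_i/u(E_t)$. Its rounded prediction can be wrong only if $|x_{t,i}-y_t|\ge1/2$.

The expected number of trials that the random list does not fit is therefore at most $2L_{\mathbf u}$. Some list does at least this well, and the first statement applies to it. ■

Every trial has the same weight in this bound, however small $u(E_t)$ may be. The price is a multiplicative factor. Removing that factor with an efficient algorithm appears difficult: Kanade and Steinke [12] showed that doing so for arbitrary rankings would give an efficient algorithm for learning DNF formulas.

## 4 Applications

We state the applications as mistake bounds. By Littlestone's conversion [15], a mistake bound $M$ gives distribution-free learning to error $\epsilon$, with failure probability $\beta$, from $O((M+\log(1/\beta))/\epsilon)$ examples. Below, $\delta>0$ is any fixed constant, and the degrees of the polynomials depend on it.

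### 4.1 Decision lists

A decision list over $n$ Boolean variables is a sequence of rules of the form "if this literal is true, predict this bit," followed by a default bit. Introduce one specialist for each possible rule, and two constant specialists that are always awake. Then $N=4n+2$, and a decision list with $k$ rules is a list of at most $k+1$ specialists. Corollary 1 gives the last two rows of the following table.

| Algorithm | Mistakes | Time per trial |
|---|---|---|
| Elimination [10] | $O(kn)$ | $\mathrm{poly}(n)$ |
| Winnow [14] | $2^{O(k)}\log n$ | $\mathrm{poly}(n)$ |
| Halving [14] | $O(k\log n)$ | $n^{O(k)}$ |
| Klivans and Servedio [13] | $2^{\tilde O(k^{1/3})}\log n$ | $n^{\tilde O(k^{1/3})}$ |
| **SList**, constant $d$ | $\mathrm{poly}(k,\log n)$ | $n^{O(k^\delta\log n)}$ |
| **SList**, $d\approx\sqrt{\log_2 k}$ | $(k\log n)^{2^{O(\sqrt{\log k})}}$ | $n^{2^{O(\sqrt{\log k})}\log n}$ |

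The conditions in the rules need not be literals. If they are conjunctions of at most $r$ literals, we may take $N=2(2n+1)^r$. Lists of $k$ such rules are then learned with $\mathrm{poly}(k,r,\log n)$ mistakes in time

$$
\exp\left(O(k^\delta r^2\log^2n)\right). \tag{7}
$$

### 4.2 Decision trees

Ehrenfeucht and Haussler [8] learn decision trees with $s$ leaves using $n^{O(\log s)}$ time and examples. Polynomially many examples suffice if computation is unrestricted [7]. For trees of arbitrary polynomial size, we know of no earlier algorithm that uses polynomially many examples and time $2^{n^{\epsilon}}$ for arbitrarily small $\epsilon$.

**Corollary 2** *Decision trees with at most $s$ leaves over $n$ Boolean variables can be learned with $\mathrm{poly}(s,\log n)$ mistakes in time $\exp(O(s^\delta\log^2n))$ per trial. In particular, for all fixed $c$ and $\epsilon>0$, trees with $n^c$ leaves can be learned with $\mathrm{poly}(n)$ mistakes in time $2^{O(n^\epsilon)}$.*

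**Proof:** We use Blum's conversion of trees to lists [4]. A binary tree with at most $s$ leaves has a leaf at depth at most $\log_2s$. Make the path to this leaf, together with its label, the first rule. Delete the leaf and replace its parent by its sibling. The smaller tree agrees with the original wherever the first rule does not apply.

Repeating this step gives a list of at most $s$ rules, each with at most $\log_2s$ literals. Apply (7) with $\delta/2$ in place of $\delta$, and absorb the factor $\log^2s$ into $s^{\delta/2}$. For the last statement, choose $\delta<\epsilon/c$. ■

### 4.3 Stopping rules on decision graphs

Consider a known acyclic decision graph with $V$ nodes. In the prunings of [9], choosing a node at which to stop deletes every edge reachable from it. This includes edges used by instances that never visit that node. The convention ensures that exactly one relevant specialist is awake on each trial.

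A list lets us dispense with this convention. Mark any $k$ nodes and assign a bit to each. On a given instance, predict the bit of the first marked node on its path, or a default bit if there is none. A path may contain any number of marked nodes.

Introduce a specialist for each pair of a node and a bit, awake when the path visits that node. Add the two constant specialists. Listing the marked nodes in topological order, followed by the default, reproduces the stopping rule. If the best such rule makes $L$ errors, Theorem 2 gives at most

$$
\mathrm{poly}(k,\log V)\,(L+1)
$$

mistakes, in time $V^{O(k^\delta\log V)}$ per trial.
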